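\documentclass[12pt]{article}
\usepackage{times,amsmath,amsfonts,amsthm,amssymb,mathrsfs,fullpage,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\textbf{On a Characterization of the Normalized Inverse-Gaussian Process by the Distribution of its Median}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much of a nonparametric prior can be recovered from the distribution of its random median. For a given continuous base measure, we show that this one univariate distribution characterizes the normalized inverse-Gaussian process among all homogeneous normalized random measures with a nonincreasing L\'evy density $\rho$. It also identifies the prior within the class for which $x\rho(x)$ is convex, a class containing the Dirichlet, normalized stable and normalized generalized gamma processes. The prior is reconstructed by a Fourier inversion followed by a Riemann map. Convexity cannot be replaced by monotonicity: we construct a continuum of distinct priors, with $x\rho(x)$ decreasing, whose medians all have the same distribution.
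\end{abstract}

\section{Introduction}
A prior on the space of probability measures is often understood through the distributions it induces on simple summaries, such as the mean or the median. In this paper, we study whether the distribution of the median can identify the prior. Our main example is the normalized inverse-Gaussian process of Lijoi, Mena and Pr\"unster (2005), a standard alternative to the Dirichlet process of Ferguson (1973).

We first recall how these priors are constructed. By a \emph{L\'evy density} we mean a function $\rho\ge0$ on $(0,\infty)$ with $\int\min(1,x)\rho(x)dx<\infty$ and $\int\rho(x)dx=\infty$. Let $(X_t)_{t\ge0}$ be the subordinator with
\begin{equation}
\E e^{-zX_t}=e^{-t\psi(z)},\qquad \psi(z)=\int_0^\infty(1-e^{-zx})\rho(x)\,dx,\qquad \Re z\ge0.
\end{equation}
Throughout, $H$ is a fixed continuous distribution function on $\mathbb R$. The \emph{homogeneous normalized random measure} with parameters $H$ and $\rho$ (Regazzini, Lijoi and Pr\"unster, 2003) has distribution function and median
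\begin{equation}
P_{H,\rho}(x)=\frac{X_{H(x)}}{X_1},\qquad Q_\rho=P_{H,\rho}^{-1}(1/2)=\inf\{x:P_{H,\rho}(x)\ge1/2\}.
\end{equation}
The concentration parameter is absorbed in $\rho$. Replacing $\psi(z)$ by $\psi(cz)$, $c>0$, multiplies $X$ by $c$ and leaves the prior unchanged. The normalized inverse-Gaussian process $\text{N-IGP}(a,H)$ corresponds to
\begin{equation}\label{nig}
\rho_a(x)=\frac{a}{\sqrt{2\pi}}\,x^{-3/2}e^{-x/2},\qquad \psi(z)=a\big(\sqrt{1+2z}-1\big).
\end{equation}

Let $\mathscr D$ be the class of nonincreasing L\'evy densities, and $\mathscr C$ the class of L\'evy densities for which
\[
k(x)=x\rho(x)
\]
is convex. A convex $k\ge0$ with $\int_1^\infty k(x)dx/x<\infty$ decreases to zero, so $\mathscr C\subset\mathscr D$. The class $\mathscr C$ contains the normalized generalized gamma processes, for which $k(x)$ is proportional to $x^{-\sigma}e^{-\tau x}$, and hence the Dirichlet, normalized stable and normalized inverse-Gaussian processes. More generally, it contains all driftless generalized gamma convolutions, for which $k$ is completely monotone.

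Al Labadi and Zarepour (2012, Example 1) showed that, as $a\to\infty$, the median of $\text{N-IGP}(a,H)$ has the same normal limit as a sample median. Large-concentration limit theorems for general homogeneous normalized random measures were later given by Zhang, Feng and Hu (2024). In such a normal limit, all that remains of $\rho$ is a variance constant. We show that before the limit is taken nothing is lost. If $\rho\in\mathscr D$ and $Q_\rho$ is distributed as the median of $\text{N-IGP}(a,H)$, for a single value of $a$, then $P_{H,\rho}\sim\text{N-IGP}(a,H)$. Moreover, distinct priors from $\mathscr C$ always have differently distributed medians. No moment or tail condition is assumed.

The remaining sections are arranged in the following way. In Section 2, we express the distribution of the median as the sine transform of a measure $\nu$. In Section 3, we recover $\nu$ from the median and the prior from $\nu$. Section 4 shows that uniqueness fails if the median is replaced by the random probability of a set, or if $k$ is only assumed to decrease. The longer proofs are collected in the appendix.

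\section{Distribution of the Median of a Normalized Random Measure}
In this section, we compute the distribution of $Q_\rho$. For real $u$, write $\psi(iu)=R(u)+iI(u)$, where
\[
R(u)=\int_0^\infty(1-\cos ux)\rho(x)\,dx,\qquad I(u)=\int_0^\infty\sin(ux)\rho(x)\,dx.
\]
Let $\Pi=\{z:\Re z>0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{lemma}\label{L1}
Let $\rho\in\mathscr D$. Then $I$ is positive and continuously differentiable on $(0,\infty)$, and $\Re\psi(z)\to\infty$ as $z\to\infty$ in $\overline\Pi$.
\end{lemma}

\begin{proof}
Almost everywhere, $\rho(x)=m((x,\infty))$ for a measure $m$ with $\int\min(\ell,\ell^2)m(d\ell)<\infty$. Since $\int\rho=\infty$, this measure charges every interval $(0,\delta)$. Thus $uI(u)=\int(1-\cos u\ell)\,m(d\ell)$ is positive, and it is continuously differentiable by dominated convergence. Next, $|\int_\delta^\ell e^{-zx}dx|\le2/|z|$ on $\overline\Pi$, which gives
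\[
\Re\psi(z)\ge\int_\delta^\infty\rho(x)\,dx-\frac{2m((\delta,\infty))}{|z|}.
\]
Let $z\to\infty$ and then $\delta\to0$.
\end{proof}

For $\rho\in\mathscr D$, define a measure $\nu$ on $(0,\infty)$ by
\begin{equation}\label{nu}
\int F\,d\nu=\int_0^\infty F(I(u))\,e^{-R(u)}\frac{du}{u},\qquad F\ge0.
\end{equation}
Let $\mu$ be the symmetric measure on $\mathbb R\setminus\{0\}$ that equals $\frac12y\,\nu(dy)$ on $(0,\infty)$. Finally, put
\[
G(s)=\Pr\{2X_{(1+s)/2}\ge X_1\}-\tfrac12,\qquad -1<s<1.
\]
Then $\Pr\{Q_\rho\le x\}=\frac12+G(2H(x)-1)$ whenever $0<H(x)<1$. Since $H$ is continuous, knowing the distribution of $Q_\rho$ is the same as knowing $G$.

\begin{proposition}\label{P1}
Let $\rho\in\mathscr D$. Then
\begin{equation}\label{GP}
G(s)=\lim_{n\to\infty}\frac1\pi\int_{1/n}^n\sin(sI(u))\,e^{-R(u)}\frac{du}{u}.
\end{equation}
Moreover, $\int(1+y^2)^{-1}\mu(dy)<\infty$, and for $\varphi\in C_c^\infty(-1,1)$,
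\begin{equation}\label{test}
-\pi\int\varphi'(s)G(s)\,ds=\int\hat\varphi\,d\mu,\qquad\text{where }\hat\varphi(y)=\int e^{isy}\varphi(s)\,ds.
\end{equation}
In particular, $\nu$ determines the distribution of $Q_\rho$.
\end{proposition}

\begin{proof}
Let $t=(1+s)/2$. The variable $Z=X_t-(X_1-X_t)$ has characteristic function $e^{-R(u)+isI(u)}$. It has no atoms, because its L\'evy measure is infinite (Sato, 1999, Theorem 27.4). The $n$th term in (\ref{GP}) equals $\pi^{-1}\E\int_{1/n}^n\sin(uZ)du/u$. The inner integral is bounded by an absolute constant and tends to $\frac\pi2\operatorname{sign}Z$. So (\ref{GP}) holds, with bounded convergence.

Multiply (\ref{GP}) by $1-s$ and integrate over $(0,1)$. Since
\[
\int_0^1(1-s)\sin(sy)\,ds=\frac{y-\sin y}{y^2}\ge\frac{cy}{1+y^2},\qquad y>0,
\]
monotone convergence gives $\int(1+y^2)^{-1}d\mu<\infty$. Multiplying instead by $-\pi\varphi'(s)$, integrating by parts in $s$ and using dominated convergence gives (\ref{test}). This identity determines $G$, which is right continuous and has $G(0)=0$.
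\end{proof}

\noindent\textbf{Remark 1.} Formula (\ref{GP}) is the inversion formula of Gil-Pelaez (1951). Regazzini, Lijoi and Pr\"unster (2003) used such an inversion to obtain the distribution of linear functionals of normalized random measures, and (\ref{GP}) is the case of an indicator function. For the Dirichlet process, exact distributions of quantiles are given by Hjort and Petrone (2007).

\medskip
\noindent\textbf{Example 1.} For the normalized inverse-Gaussian process, (\ref{nig}) shows that $I(u)=y$ when $u=y\sqrt{a^2+y^2}/a^2$, and then $R(u)=\sqrt{a^2+y^2}-a$. Hence, for $0<H(x)<1$,
\begin{equation}\label{nigmed}
\Pr\{Q_{\rho_a}\le x\}=\frac12+\frac1\pi\int_0^\infty\frac{\sin\big((2H(x)-1)y\big)}{y}\,\frac{a^2+2y^2}{a^2+y^2}\,e^{a-\sqrt{a^2+y^2}}\,dy.
\end{equation}
For the Dirichlet process, $\psi(z)=a\log(1+z)$, and the substitution $u=\tan(y/a)$ gives
\begin{equation}\label{dir}
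\nu(dy)=\frac{\cos^{a-1}(y/a)}{a\sin(y/a)}\,dy,\qquad 0<y<\pi a/2.
\end{equation}

\section{Characterization of the Normalized Inverse-Gaussian Process by its Median}
In this section, we invert the map from $\rho$ to $G$. There are two obstacles. First, (\ref{test}) gives the Fourier transform of $\mu$ only on $(-1,1)$. Second, $\nu$ combines $R$ and $I$ and does not record the variable $u$. We begin with the consequences of convexity.

\begin{lemma}\label{L2}
Let $\rho\in\mathscr C$ and $N(y)=\nu([y,\infty))$.
\begin{enumerate}[(i)]
\item $I$ increases strictly to $\pi k(0+)/2$. If $k$ is unbounded, then $I'>0$ on $(0,\infty)$.
\item $N(y)<\infty$ for every $y>0$, and $\int_1^\infty y^{-2}\log(1/N(y))\,dy=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity, $k(x)=\int(1-x/\ell)_+\,\kappa(d\ell)$ for a measure $\kappa$ on $(0,\infty)$ of total mass $k(0+)$. Since $\int_0^1k<\infty$, we have $\int\min(1,\ell)\kappa(d\ell)<\infty$. By Fubini's theorem, $I(u)=\int A(u\ell)\kappa(d\ell)$ and $R(u)=\int B(u\ell)\kappa(d\ell)$, where
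\[
A(v)=\int_0^v\frac{1-\cos w}{w^2}\,dw,\qquad B(v)=\int_0^v\frac{w-\sin w}{w^2}\,dw.
\]
Both mixtures may be differentiated under the integral sign. The function $A$ increases strictly to $\pi/2$. If $I'(u)=0$, then $\kappa$ is carried by the positive multiples of $2\pi/u$ and is therefore finite. This proves (i).

For (ii), we use the elementary bounds
\[
vB'(v)=1-\frac{\sin v}{v}\ge c\min(1,v^2),\qquad A(v)-vA'(v)\le C\min(1,v^2).
\]
The first gives $uR'(u)\ge c$ for $u\ge1$, and so
\begin{equation}\label{tail}
N(I(u))=\int_u^\infty e^{-R(v)}\frac{dv}{v}\le C\int_u^\infty R'(v)e^{-R(v)}dv\le Ce^{-R(u)},\qquad u\ge1.
\end{equation}
Hence $N$ is finite on $(0,\infty)$. If $k$ is bounded, $N$ eventually vanishes and the integral in (ii) is infinite.

Suppose that $k$ is unbounded. The two bounds together give $I-uI'\le CuR'$, that is,
\[
-\frac{d}{du}\log\frac{I(u)}{u}\le C\,\frac{R'(u)}{I(u)}.
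\]
Since $A(v)\le\min(v,\pi)/2$, dominated convergence gives $I(u)/u\to0$. Therefore $\int_1^\infty R'/I=\infty$. Writing $1/I(v)=\int_v^\infty I'/I^2$ and applying Tonelli's theorem, we obtain
\[
\int_1^\infty\big(R(u)-R(1)\big)\frac{I'(u)}{I(u)^2}\,du=\infty.
\]
Now use (\ref{tail}) and substitute $y=I(u)$.
\end{proof}

The next two propositions remove the two obstacles in turn. They are proved in the appendix. Objects associated with a second L\'evy density $\tilde\rho$ carry a tilde.

\begin{proposition}\label{P2}
Let $\rho\in\mathscr C$ and $\tilde\rho\in\mathscr D$. If $Q_{\tilde\rho}\overset d=Q_\rho$, then $\tilde\nu=\nu$.
\end{proposition}

\begin{proposition}\label{P3}
Let $\rho\in\mathscr D$. Assume that $I$ is strictly increasing and that $\int_1^\infty e^{-R(u)}du/u<\infty$. Let $Y\le\infty$ be the right endpoint of the support of $\nu$, and put
\[
\gamma(y)=\int_{[y,\infty)}e^{-it}\,\nu(dt),\qquad 0<y<Y.
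\]
\begin{enumerate}[(i)]
\item The function $\gamma$ has no zeros. It has a continuous logarithm whose imaginary part tends to $0$ as $y\to0$, and the curve $-\log\gamma$ does not meet the real axis.
\item Remove this curve and its complex conjugate from the plane, and let $\Omega_\nu$ be the component that contains the real axis. There is a conformal map $\Lambda$ of $\Pi$ onto $\Omega_\nu$, mapping $(0,\infty)$ increasingly onto $\mathbb R$, such that
\begin{equation}\label{recover}
e^{-\psi(z)}=z\Lambda'(z)e^{-\Lambda(z)},\qquad z\in\Pi.
\end{equation}
\end{enumerate}
\end{proposition}

Combining them gives our main result.

\begin{theorem}\label{T1}
Let $\rho\in\mathscr C$ and $\tilde\rho\in\mathscr D$. Assume that $\tilde\rho\in\mathscr C$ or that $x\rho(x)$ is unbounded. If $Q_{\tilde\rho}\overset d=Q_\rho$, then $\tilde\psi(z)=\psi(cz)$ for some $c>0$. Consequently, $P_{H,\tilde\rho}$ and $P_{H,\rho}$ have the same law.
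\end{theorem}

\begin{proof}
By Proposition \ref{P2}, $\tilde\nu=\nu$. We claim that $\tilde I$ is strictly increasing. If $\tilde\rho\in\mathscr C$, this is Lemma \ref{L2}(i). If $x\rho(x)$ is unbounded, the same lemma shows that $\nu$ has a continuous density on $(0,\infty)$, equal to $e^{-R(u)}/(uI'(u))$ at $I(u)$. Suppose that $\tilde I'(u_0)=0$ for some $u_0>0$. Then $\tilde I$ maps $[u_0-\delta,u_0+\delta]$ into an interval of length $o(\delta)$ around $\tilde I(u_0)>0$. This interval has $\nu$-measure $o(\delta)$, while by (\ref{nu}) it has $\tilde\nu$-measure at least $c\delta$, a contradiction. So the continuous function $\tilde I'$ has no zeros. It is positive because $\tilde I(0)=0<\tilde I(1)$, and the claim follows.

Now $\int_1^\infty e^{-\tilde R(u)}du/u=N(\tilde I(1))<\infty$, so Proposition \ref{P3} applies to both densities. It gives two conformal maps $\Lambda$ and $\tilde\Lambda$ onto the same domain $\Omega_\nu$. The map $\Lambda^{-1}\circ\tilde\Lambda$ is an automorphism of $\Pi$, hence a M\"obius transformation. It maps $(0,\infty)$ increasingly onto itself, so it is $z\mapsto cz$ for some $c>0$. Thus $\tilde\Lambda(z)=\Lambda(cz)$, and (\ref{recover}) gives $\tilde\psi(z)=\psi(cz)$.
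\end{proof}

Since $x\rho_a(x)$ is convex and unbounded, we obtain the characterization in the title.

\begin{corollary}\label{C1}
Let $a>0$ and let $\rho$ be a nonincreasing L\'evy density. Then $P_{H,\rho}\sim\text{\rm N-IGP}(a,H)$ if and only if the distribution function of its median is the right side of (\ref{nigmed}).
\end{corollary}

\noindent\textbf{Remark 2.} In the same way, every normalized stable or generalized gamma process of index $\sigma\in(0,1)$ is characterized by its median within $\mathscr D$, and every Dirichlet process is characterized within $\mathscr C$. Unboundedness of $x\rho(x)$ was used only to give $\nu$ a locally bounded density on $(0,\infty)$. By (\ref{dir}), a Dirichlet process with $a\ge1$ is therefore also characterized within $\mathscr D$.

\medskip
\noindent\textbf{Remark 3.} The reconstruction has a geometric meaning. The curve $u\mapsto\int_u^\infty e^{-\psi(iv)}dv/v$ has speed $e^{-R(u)}/u$, and by time $u$ its tangent has turned through the angle $I(u)$. So $\nu$ records how much length the curve has in each direction. As in Minkowski's problem for plane convex curves, this determines a curve that always turns the same way. The lost parameter $u$ is then restored by the Riemann map.

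\medskip
\noindent\textbf{Remark 4.} The inverse problems known to us in this area concern the random mean. They go back to Cifarelli and Regazzini (1990); see the survey of Lijoi and Pr\"unster (2009) and the recent work of Gaffi, Lijoi and Pr\"unster (2025). There, the law of the weights is fixed and the base measure is the unknown. In Theorem \ref{T1} the roles are reversed. A related uniqueness theorem, also proved by complex analysis, is due to Kwa\'snicki (2020): a random walk that can step upward is determined by the restrictions of its marginal distributions to $(0,\infty)$. We are not aware of an earlier result that recovers a L\'evy density from the distribution of a quantile.

\section{Two Cases of Non-Uniqueness}
In this section, we show that two natural variants of Theorem \ref{T1} are false. Let $H(x_0)=1/2$. The normal limit of the median in Al Labadi and Zarepour (2012) comes from the delta method, by which the median is, to first order, a linear function of $P_{H,\rho}(x_0)$. One might therefore expect the distribution of $P_{H,\rho}(x_0)$ to identify the prior as well. It does not.

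\medskip
\noindent\textbf{Example 2.} Take $\rho=\rho_a$ and $b=a/2$. The density of $X_{1/2}$ is
\[
f(x)=\frac{b}{\sqrt{2\pi}}\,x^{-3/2}\exp\Big\{b-\frac12\Big(\frac{b^2}{x}+x\Big)\Big\}.
\]
Hence $b^2/X_{1/2}$ has density $xf(x)/b$ and Laplace transform $(1+2z)^{-1/2}e^{-\psi(z)/2}$, as observed by Tweedie (1957). This is the Laplace transform of $\tilde X_{1/2}$ for $\tilde\rho(x)=\rho_a(x)+x^{-1}e^{-x/2}$, which belongs to $\mathscr C$. If $X$ and $X'$ are independent copies of $X_{1/2}$, then
\[
P_{H,\tilde\rho}(x_0)\overset d=\frac{1/X}{1/X+1/X'}=\frac{X'}{X+X'}\overset d=P_{H,\rho_a}(x_0).
\]
The exponent $\tilde\psi(z)=\psi(z)+\log(1+2z)$ is not a rescaling of $\psi$. So, by Theorem \ref{T1}, the medians of these two priors have different distributions.

\medskip
The second variant weakens the convexity of $k$ to monotonicity, which is the condition for $X_1$ to be self-decomposable. The function $I$ may then take a value more than once, and the curve in Remark 3 has two arcs that run through the same directions. Moving length from one arc to the other does not change $\nu$. In the appendix we show that the deformed curve still comes from a subordinator.

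\begin{theorem}\label{T2}
There are $\epsilon_0>0$ and L\'evy densities $\rho^\epsilon$, $0\le\epsilon\le\epsilon_0$, such that each $x\rho^\epsilon(x)$ is strictly decreasing, the laws of the processes $P_{H,\rho^\epsilon}$ are pairwise distinct, and the medians $Q_{\rho^\epsilon}$ all have the same distribution. One may take
\begin{equation}\label{base}
x\rho^0(x)=\frac{1}{100\sqrt{\pi x}}+\Big(1+x+\frac{x^2}{2}\Big)e^{-x}.
\end{equation}
\end{theorem}

\section{Concluding Remarks}
Within the class $\mathscr C$, a prior guess $H$ and a distribution for the median leave no freedom in the choice of the prior. In particular, they fix the law of the weights and of the random partition induced by a sample. This is a statement of exact identifiability. The recovery extends a Fourier transform beyond an interval, and we make no claim that it is numerically stable.

Two questions remain open. We do not know whether Corollary \ref{C1} holds among all L\'evy measures. In that generality $I$ may change sign, and $\mu$ is replaced by a signed measure. We also do not know whether a quantile of order $p\ne1/2$ determines the prior. The proof uses the fact that $|\E e^{iu(2X_t-X_1)}|$ does not depend on $t$, which is special to the median.

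\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Proposition \ref{P2}:}
We use the following theorem of Levinson and Beurling (Koosis, 1988, Chapter VII). \emph{Let $\lambda$ be a finite complex measure on $\mathbb R$ whose Fourier transform vanishes on an interval. If}
\[
\int_1^\infty\log\frac{1}{|\lambda|([y,\infty))}\,\frac{dy}{y^2}=\infty,
\]
\emph{then $\lambda=0$.} We cannot apply it to $\mu-\tilde\mu$, since we have no comparable bound on the tail of $\tilde\mu$. Instead we use the classical argument of M.~Riesz and Krein that derives determinacy from density; see Mitkovski and Poltoratski (2015) for the general determinacy problem.

Let $\mathcal E_b=\{\hat\varphi:\varphi\in C_c^\infty(-b,b)\}$, with $\varphi$ complex valued. This is a space of Schwartz functions, closed under multiplication by $y$. If $f,g\in\mathcal E_{1/2}$, then $f\bar g\in\mathcal E_1$. Since $G=\tilde G$, it follows from (\ref{test}) that the inner products of $L^2(\mu)$ and $L^2(\tilde\mu)$ agree on $\mathcal E_{1/2}$.

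Fix a nonreal $\zeta$. We claim that $(y-\zeta)\mathcal E_{1/2}$ is dense in $L^2(\mu)$. Let $g\in L^2(\mu)$ be orthogonal to it, let $f\in\mathcal E_{1/4}$, and consider the finite measure
\[
\lambda(dy)=(y-\zeta)f(y)\overline{g(y)}\,\mu(dy).
\]
For $|s|<1/4$ the function $e^{isy}f(y)$ lies in $\mathcal E_{1/2}$, so the Fourier transform of $\lambda$ vanishes on $(-1/4,1/4)$. As $y|y-\zeta|^2|f(y)|^2$ is bounded, the Cauchy--Schwarz inequality gives $|\lambda|([y,\infty))\le CN(y)^{1/2}$ for $y>0$. By Lemma \ref{L2}(ii) and the theorem above, $\lambda=0$. Since $f$ can be chosen nonzero near any given point, $g=0$ in $L^2(\mu)$. This proves the claim.

Given $f\in\mathcal E_{1/2}$, choose $f_n\in\mathcal E_{1/2}$ with $f-(y-\zeta)f_n\to0$ in $L^2(\mu)$. These differences lie in $\mathcal E_{1/2}$, so they also tend to zero in $L^2(\tilde\mu)$. Hence $f_n\to f/(y-\zeta)$ in both spaces. Passing to the limit in $\int f_n\bar f\,d\mu=\int f_n\bar f\,d\tilde\mu$ gives
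\[
\int\frac{|f(y)|^2}{y-\zeta}\,\mu(dy)=\int\frac{|f(y)|^2}{y-\zeta}\,\tilde\mu(dy).
\]
This holds for all nonreal $\zeta$. A finite measure is determined by its Stieltjes transform, so $|f|^2\mu=|f|^2\tilde\mu$ for every $f\in\mathcal E_{1/2}$. Therefore $\mu=\tilde\mu$ and $\nu=\tilde\nu$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{P3}:}
We construct a holomorphic function $\Phi$ on $\Pi$ whose boundary values trace $\gamma$, and show that $-\log\Phi$ is injective.

\emph{Step 1: the function $\Phi$.} Let $E_1(w)=\int_w^\infty e^{-t}dt/t$ be the exponential integral. On $\overline\Pi\setminus\{0\}$ it is continuous, equals $-\log w+O(1)$ near zero, and is $O(1/|w|)$ near infinity (Abramowitz and Stegun, 1972, Formulas 5.1.11 and 5.1.51). Thus
\begin{equation}\label{E1}
\big|E_1(w)-\log^+(1/|w|)\big|\le C,\qquad w\in\overline\Pi\setminus\{0\}.
\end{equation}
For $0<u<n$, Fubini's theorem gives
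\begin{equation}\label{fub}
\E\big[E_1(iuX_1)-E_1(inX_1)\big]=\int_u^ne^{-\psi(iv)}\frac{dv}{v}.
\end{equation}
Take $u=1$. By (\ref{E1}) and the assumption on $R$, the expectation of $\log^+(1/X_1)-\log^+(1/(nX_1))$ is bounded in $n$. Monotone convergence gives $\E\log^+(1/X_1)<\infty$.

By (\ref{E1}) and dominated convergence, the function $\Phi(z)=\E E_1(zX_1)$ is continuous on $\overline\Pi\setminus\{0\}$, holomorphic on $\Pi$, and tends to $0$ at infinity. Also by (\ref{E1}), $\Im\Phi$ is bounded and $\Re\Phi(z)\to\infty$ as $z\to0$. Differentiating, and letting $n\to\infty$ in (\ref{fub}), we get
\begin{equation}\label{Phi}
\Phi'(z)=-\frac{e^{-\psi(z)}}{z},\qquad \Phi(iu)=\int_u^\infty e^{-iI(v)}e^{-R(v)}\frac{dv}{v}=\gamma(I(u)),\quad u>0.
\end{equation}
The last equality uses that $I$ is strictly increasing.

\emph{Step 2: $\Re\psi'>0$ on $\Pi$.} For $\delta>0$, the harmonic function $\Im\{\psi(z+i\delta)-\psi(z)\}$ is continuous on $\overline\Pi$ and bounded in absolute value by $\int|1-e^{-i\delta x}|\rho(x)dx$. Its boundary values $I(u+\delta)-I(u)$ are positive, since $I$ is odd and increasing. So it is nonnegative on $\Pi$. Dividing by $\delta$ and letting $\delta\to0$ gives $\Re\psi'\ge0$. The inequality is strict by the minimum principle, because $\psi'(1)>0$.

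\emph{Step 3: the main inequality.} We show that
\begin{equation}\label{key}
\Re\big\{ze^{\psi(z)}\Phi(z)\big\}>0,\qquad z\in\Pi.
\end{equation}
Fix $z\in\Pi$ and solve $dz_t/dt=1/\psi'(z_t)$ with $z_0=z$; flows of this kind were studied by Berkson and Porta (1978). By Step 2, $\Re z_t$ is strictly increasing. Also $\psi(z_t)=\psi(z)+t$. By Lemma \ref{L1}, $z_t$ stays bounded on bounded time intervals, so the solution exists for all $t\ge0$. Since $\psi$ is bounded on bounded sets, $z_t\to\infty$.

Put $L(t)=\log z_t-\log z$. For $t>0$, the point $p=z_t-z$ lies in $\Pi$, and
\[
zL(t)=\int_0^1\frac{zp}{z+\theta p}\,d\theta=\int_0^1\Big(\frac1p+\frac\theta z\Big)^{-1}d\theta.
\]
As $\Pi$ is closed under sums and reciprocals, $\Re\{zL(t)\}>0$. By (\ref{Phi}), $\frac{d}{dt}\Phi(z_t)=-e^{-\psi(z)}e^{-t}L'(t)$. An integration by parts gives
\[
ze^{\psi(z)}\{\Phi(z)-\Phi(z_T)\}=e^{-T}zL(T)+\int_0^Te^{-t}zL(t)\,dt.
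\]
For $T\ge1$, the real part of the right side is at least $\int_0^1e^{-t}\Re\{zL(t)\}dt>0$. Since $\Phi(z_T)\to0$ as $T\to\infty$, (\ref{key}) follows.

\emph{Step 4: the conformal map.} By (\ref{key}), $\Phi$ has no zeros in $\Pi$. Suppose that $\Phi(iu)=0$ for a real $u\ne0$. At $z=iu+\delta$, (\ref{Phi}) then gives $ze^{\psi(z)}\Phi(z)=-\delta+o(\delta)$ as $\delta\downarrow0$, contrary to (\ref{key}). Hence $\Lambda=-\log\Phi$ has a continuous branch on the simply connected set $\overline\Pi\setminus\{0\}$ that is real on $(0,\infty)$. It satisfies $\Lambda(\bar z)=\overline{\Lambda(z)}$ and
\[
\Lambda'(z)=\frac{1}{ze^{\psi(z)}\Phi(z)},
\]
which is (\ref{recover}). By (\ref{key}), $\Re\Lambda'>0$. Every difference quotient of $\Lambda$ is an average of $\Lambda'$ over a segment, so $\Lambda$ is injective on $\Pi$. (This is the Noshiro--Warschawski criterion.)

It remains to identify $\Omega=\Lambda(\Pi)$. By Step 1, $\Re\Lambda\to+\infty$ as $z\to\infty$, while $\Re\Lambda\to-\infty$ and $\Im\Lambda\to0$ as $z\to0$. Thus $\Lambda$ maps $(0,\infty)$ increasingly onto $\mathbb R$, and every point of $\partial\Omega$ has the form $\Lambda(iu)$ with $u\ne0$. Conversely, each such point lies in $\overline\Omega$, and it does not lie in $\Omega$ because $\Lambda^{-1}$ is continuous there. Since $I$ maps $(0,\infty)$ onto $(0,Y)$, (\ref{Phi}) shows that $\partial\Omega$ consists of the curve $-\log\gamma$ and its conjugate. As $\mathbb R\subset\Omega$, this proves (i). A connected open set is a component of the complement of its boundary, so $\Omega=\Omega_\nu$, which proves (ii). \hfill$\square$

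\bigskip
\noindent\textbf{Proof of Theorem \ref{T2}:}
Let $k$, $\psi$, $R$ and $I$ correspond to (\ref{base}). Below, $\epsilon\ge0$ is sufficiently small and constants do not depend on it. We have
\begin{equation}\label{kprime}
-k'(x)\ge\frac{x^{-3/2}}{200\sqrt\pi},\qquad \psi'(z)=\frac{z^{-1/2}}{100}+\sum_{j=1}^3(1+z)^{-j}.
\end{equation}
Thus $\psi$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, and
\begin{equation}\label{symb}
|\psi^{(j)}(z)|\le C|z|^{1/2-j},\qquad |\arg z|\le3\pi/4,\quad 1\le j\le4.
\end{equation}
Let $\Phi$ be a primitive of $-e^{-\psi(z)}/z$ on $\mathbb C\setminus(-\infty,0]$.

\emph{Step 1: deforming the curve.} From (\ref{kprime}),
\[
I'(u)=\Re\psi'(iu)=\frac{1}{100\sqrt{2u}}+\frac{3-u^2}{(1+u^2)^3},\qquad I'(2)=\frac1{200}-\frac1{125}<0.
\]
So $y_*=\max_{[0,2]}I$ exceeds $y_0=I(2)>0$. Let $\alpha$ and $u_*$ be the first points at which $I$ equals $y_0$ and $y_*$. Then $0<\alpha<u_*<2$. Choose a real $g\in C_c^\infty(y_0,y_*)$ with $\int g=1$. Put $q(u)=g(I(u))I'(u)$ on $[\alpha,2]$ and $q=0$ elsewhere. Then $q\in C_c^\infty(\alpha,2)$. Since $I(\alpha)=I(2)$,
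\begin{equation}\label{null}
\int F(I(u))q(u)\,du=0\qquad\text{for every continuous }F.
\end{equation}
Define
\[
\Gamma(u)=\Phi(iu)-\epsilon\int_0^ue^{-iI(v)}q(v)\,dv,\qquad u>0.
\]
By (\ref{null}), $\Gamma(u)=\Phi(iu)$ outside $[\alpha,2]$. Since $\Phi'$ has no zeros, the inverse function theorem gives $w(u)$, smooth in $(\epsilon,u)$, with $\Phi(w(u))=\Gamma(u)$. The difference $w(u)-iu$ vanishes outside $[\alpha,2]$, and it and each of its derivatives is $O(\epsilon)$. Hence $\Im w$ is an increasing diffeomorphism of $(0,\infty)$, and $w$ traces a graph $\{b(y)+iy:y>0\}$. Extend $b$ to an even function. It is supported in $\alpha\le|y|\le2$, and $\|b\|_{C^6}\le C\epsilon$.

\emph{Step 2: parametrizing the graph holomorphically.} We use a half-plane version of Theodorsen's fixed point method. Let $W$ be the Sobolev space of real functions on $\mathbb R$ with derivatives up to order five in $L^2$. For $\xi\in W$, the Cauchy integral
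\[
h(z)=\frac1\pi\int\frac{\xi(v)}{z-iv}\,dv,\qquad z\in\Pi,
\]
has boundary values $h(iu)=\xi(u)+i\mathcal T\xi(u)$, where $\mathcal T$ is, up to sign, the Hilbert transform. By Plancherel's theorem, $\mathcal T$ is an isometry of $W$, and $h,h',\ldots,h^{(4)}$ are continuous on $\overline\Pi$ and bounded by $C\|\xi\|_W$. Also, $\mathcal T$ takes even functions to odd ones.

On the even functions in the closed unit ball of $W$, consider the map
\[
(S\xi)(u)=b\big(u+\mathcal T\xi(u)\big).
\]
Here $\mathcal T\xi$ and its first four derivatives are uniformly bounded, so $S\xi$ is an even function supported in a fixed interval. In the chain rule for the first five derivatives of $S\xi$, the fifth derivative of $\mathcal T\xi$ appears only linearly. It follows that $\|S\xi\|_W\le C\epsilon$ and $\|S\xi_1-S\xi_2\|_W\le C\epsilon\|\xi_1-\xi_2\|_W$. So $S$ has a fixed point $\xi$. It satisfies $\|\xi\|_W\le C\epsilon$, and is therefore supported in $\alpha/2\le|u|\le3$.

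For this $\xi$, put $\eta(z)=z+h(z)$. Then $\eta(iu)=b(y)+iy$, where $y=u+\mathcal T\xi(u)$ is an odd increasing diffeomorphism of $\mathbb R$. Hence there is an increasing $C^1$ diffeomorphism $\chi$ of $(0,\infty)$ with
\begin{equation}\label{match}
\Phi(\eta(iu))=\Gamma(\chi(u)),\qquad u>0.
\end{equation}
Since $\xi$ is even, $\eta(z)=z(1+r(z))$, where $r(z)=\frac2\pi\int_0^\infty\xi(v)(z^2+v^2)^{-1}dv$. With $\Theta=z\,d/dz$, we have on $\overline\Pi$
\begin{equation}\label{rb}
|r(z)|\le C\epsilon,\qquad |\Theta^jr(z)|\le C\epsilon\min(1,|z|),\quad 1\le j\le4.
\end{equation}
For $|z|\le\alpha/4$ and $|z|\ge6$, this follows from the integral for $r$ and the support of $\xi$. In between, it follows from the bounds on $h$.

\emph{Step 3: the new L\'evy density.} Define
\[
\psi_\epsilon(z)=\psi(\eta(z))-\log\Big(1+\frac{\Theta r(z)}{1+r(z)}\Big).
\]
The argument of the logarithm is $z\eta'/\eta$, so
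\begin{equation}\label{newPhi}
(\Phi\circ\eta)'(z)=-e^{-\psi_\epsilon(z)}/z.
\end{equation}
The function $\psi_\epsilon$ is holomorphic on $\Pi$, continuous on $\overline\Pi$ with $\psi_\epsilon(0)=0$, and real on $(0,\infty)$. Let $\Delta=\psi_\epsilon-\psi$. Write
\[
\psi(\eta(z))-\psi(z)=r(z)\int_0^1z\psi'\big(z+\theta zr(z)\big)\,d\theta.
\]
Then (\ref{symb}), (\ref{rb}) and $\min(1,|z|)\le|z|^{1/2}$ give $|\Theta^j\Delta|\le C\epsilon|z|^{1/2}$ on $\Pi$ for $0\le j\le3$. So $U=\Theta\Delta$ satisfies $|U|\le C\epsilon|z|^{1/2}$ and $|U''|\le C\epsilon|z|^{-3/2}$. The latter bound permits Laplace inversion:
\[
U''(z)=-\int_0^\infty e^{-zx}x^2n(x)\,dx,\qquad n(x)=-\frac{1}{2\pi ix^2}\int_{\Re z=c}e^{zx}U''(z)\,dz,
\]
where $n$ is real, continuous, and independent of $c>0$. Taking $c=1/x$ gives
\begin{equation}\label{nb}
|n(x)|\le C\epsilon x^{-3/2}.
\end{equation}
The function $U(z)-\int_0^\infty(1-e^{-zx})n(x)dx$ is affine. On $(0,\infty)$ its absolute value is at most $C\sqrt z$, so it is zero. Dividing by $z$, we obtain
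\[
\psi_\epsilon'(z)=\int_0^\infty e^{-zx}k_\epsilon(x)\,dx,\qquad k_\epsilon(x)=k(x)+\int_x^\infty n(t)\,dt.
\]
By (\ref{kprime}) and (\ref{nb}), $-k_\epsilon'(x)\ge cx^{-3/2}$ and $cx^{-1/2}\le k_\epsilon(x)\le Cx^{-1/2}$. Hence $\rho^\epsilon(x)=k_\epsilon(x)/x$ is a L\'evy density with exponent $\psi_\epsilon$, and $x\rho^\epsilon(x)$ is strictly decreasing.

\emph{Step 4: the medians have the same distribution.} Write $\psi_\epsilon(iu)=R_\epsilon(u)+iI_\epsilon(u)$. Differentiating (\ref{match}) and using (\ref{newPhi}), we get, with $\chi=\chi(u)$,
\[
e^{-iI_\epsilon(u)}\,\frac{e^{-R_\epsilon(u)}}{u}=e^{-iI(\chi)}\Big\{\frac{e^{-R(\chi)}}{\chi}+\epsilon q(\chi)\Big\}\chi'(u).
\]
The expression in braces is positive for small $\epsilon$. So the continuous function $I_\epsilon-I\circ\chi$ takes values in $2\pi\mathbb Z$, and it tends to $0$ as $u\to0$. Therefore
\begin{equation}\label{same}
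I_\epsilon=I\circ\chi,\qquad e^{-R_\epsilon(u)}\frac{du}{u}=\Big\{\frac{e^{-R(\chi)}}{\chi}+\epsilon q(\chi)\Big\}d\chi.
\end{equation}
By (\ref{nu}) and (\ref{null}), the measure $\nu$ of $\rho^\epsilon$ does not depend on $\epsilon$. By Proposition \ref{P1}, neither does the distribution of the median.

\emph{Step 5: the priors are distinct.} Let $J_\epsilon$ be the integral of $e^{-R_\epsilon(u)}/u$ between the first points at which $I_\epsilon$ equals $y_0$ and $y_*$. This number is unchanged when $\psi_\epsilon(z)$ is replaced by $\psi_\epsilon(cz)$. By (\ref{same}),
\[
J_\epsilon=J_0+\epsilon\int_\alpha^{u_*}q(v)\,dv=J_0+\epsilon.
\]
So no two of the exponents $\psi_\epsilon$ differ by a change of scale. On the other hand, the law of $P_{H,\rho^\epsilon}$ determines $\E\log(X_1/X_t)$ for $0<t<1$, where $X$ now has exponent $\psi_\epsilon$. By Frullani's integral,
\[
\E\log\frac{X_1}{X_t}=\int_0^\infty\big(e^{-t\psi_\epsilon(x)}-e^{-\psi_\epsilon(x)}\big)\frac{dx}{x},
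\]
which is finite because $c\sqrt x\le\psi_\epsilon(x)\le C\sqrt x$. Its derivative in $t$ is $-\int_0^\infty e^{-tv}v\,d\log\psi_\epsilon^{-1}(v)$. By uniqueness of Laplace transforms, the law of the process determines $\psi_\epsilon^{-1}$ up to a constant factor. It therefore determines $J_\epsilon$, and hence $\epsilon$. \hfill$\square$

\end{document}
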